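# The Limits of Safe Guaranteed Exploration for Non-linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that learns an unknown constraint without violating it should ideally discover everything it could reach and return from if it knew the constraint. We determine for which dynamics this is possible. We introduce a geometric quantity, the *retreat radius*, and show that safe guaranteed exploration is possible for every tolerance $\epsilon$ exactly when this radius vanishes. For Lipschitz constraints, it fixes the best tolerance up to a factor of three.

Our main result is a *hovering principle* for constraints on at least three coordinates. Under a mild controllability assumption, a system with bounded states and inputs can explore safely only if it can hold every output that it can reach and return from. Otherwise, every algorithm that completes the exploration needs polynomially many violations in the worst case. For Lipschitz constraints on a $p$-dimensional state, the exact order is $\epsilon^{-p}$. The principle fails in the plane.

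With unconstrained inputs, again in dimension at least three, a controllable linear system can explore safely if and only if it is right invertible. We give a corresponding Lie bracket test for control-affine systems. In particular, neither controllability nor feedback linearizability suffices.

## I. Introduction

*Motivation:* A robot that maps an unknown constraint has to measure at the edge of the region it has certified, and it has to get back if the measurement is bad. Whether it can do so depends on its dynamics.

Prajapat, Köhler, Turchetta, Krause and Zeilinger [1] gave an algorithm that safely learns the whole reachable returnable set of a non-linear system, in finite time and up to a tolerance $\epsilon$. Their guarantee rests on two assumptions about the boundaries of such sets [1, Assumptions 4 and 5]. They relate the second to local controllability with unconstrained inputs, and they observe that a pendulum that turns only one way cannot explore. This leaves a basic question open: for which systems is safe guaranteed exploration possible at all?

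*Related work:* Safe exploration with Gaussian processes (GPs) was developed for finite domains in [2], [3]. There the benchmark is the set obtained by repeated safe expansion. Similarly, [4] explores a connected component of the safe policies, and [5] converges to a fixed point of model learning and safe expansion. These works do not determine when such benchmarks agree with what an informed robot can do.

In robotics, complete sensor-based planners are classical for a point without dynamics [6]. With dynamics, a safe planner must avoid inevitable collision states with respect to unobserved space [7], [8]. In practice this is often enforced by a backup plan that ends at rest [9], [10]. We are not aware of an earlier characterization of the systems that admit a safe and complete method, or of a proof that the ability to rest is necessary.

*Contributions:* Our central finding is the following.

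> *With three or more constrained coordinates, a bounded, locally controllable system can explore every environment safely only if it can stand still at every output it can reach and return from.*

This is not evident, since a swing can approach a point and retreat without being able to stay there. The proof shows that the ability to retreat amplifies itself. A maneuver that goes out and back can be perturbed into a corridor. Exploring this corridor requires a maneuver with twice as many legs, and the argument repeats. Our results are:

i) a necessary and sufficient condition for arbitrary dynamics, which shows that the framework of [1] succeeds for all tolerances whenever any algorithm does (Theorem 1);

ii) the hovering principle (Theorem 2) and a planar counterexample (Proposition 1);

iii) polynomial lower bounds on the number of violations, which are sharp for Lipschitz constraints on the full state (Theorem 3);

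iv) explicit tests for linear, control-affine and fully actuated systems (Theorems 4 and 5).

The two halves of Theorem 1 adapt the frontier argument of [1], [3] and the two-environment argument of [8]. The doubling argument is the main new idea.

*Notation:* $N_\delta(S)$ is the open $\delta$-neighbourhood of $S$, and $\overline S$ is its closure. The distance from $t$ to $T\mathbb Z$ is $|t|_T$. Positive constants $c,C$ in estimates may change from line to line.

## II. Problem Statement

We consider the known system
$$\dot x=f(x,a),\qquad y=h(x)\in\mathbb R^d,\qquad x\in\mathcal X\subseteq\mathbb R^p,\quad a\in\mathcal A\subseteq\mathbb R^m. \tag{1}$$
The set $\mathcal X$ is open, and $\mathcal A$ is open and convex. The maps $f,h$ are smooth near the closures of their domains, and $Dh$ has rank $d$. Inputs are piecewise continuous and, on bounded intervals, take values in a compact subset of $\mathcal A$. The system starts at a steady state $x_s$, so $f(x_s,a_s)=0$ for some $a_s\in\mathcal A$. We write $y_s=h(x_s)$.

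A *loop* is a trajectory from $x_s$ to $x_s$, and its *trace* is the set of outputs it visits. The reachable returnable set $\mathcal R_T(S)$ is the union of all traces that lie in $S$ and belong to loops of duration at most $T$. We write $\mathcal R(S)=\bigcup_T\mathcal R_T(S)$ and $\mathcal R=\mathcal R(\mathbb R^d)$.

Safety means $q(y(t))\ge0$ at all times, where $q$ is unknown and $q(y_s)\ge0$. The system can measure $q$ at its current output with conditionally $\varsigma$-sub-Gaussian noise. The theory in [1] has $h(x)=x$, while its experiments constrain only the position.

**Assumption 1 (Regularity).** The constraint lies in a known class $\mathcal Q$, which is one of the following:

- (L) the $L$-Lipschitz functions on $\mathbb R^d$;
- (M) a ball around zero in the reproducing kernel Hilbert space of a Matérn-$\nu$ kernel on $\mathbb R^d$.

The norm in (M) is equivalent to the Sobolev norm of order $\nu+d/2$ [11, Ch. 10]. Each class has a common non-decreasing modulus of continuity $\omega$. For every $\phi\in C_c^\infty$, each contains $\epsilon\phi$ for all small $\epsilon$.

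**Objective 1 (Maximum safe domain exploration).** Given a bounded workspace $W\ni y_s$ and $\epsilon>0$, stop at $x_s$ in finite time and return a set $\hat S$ with
$$\mathcal R(\{q\ge\epsilon\}\cap W)\subseteq\hat S\subseteq\{q\ge0\}.$$

The tolerance $\epsilon$ is *achievable* if, for every $\alpha\in(0,1/2)$, some algorithm is safe and meets Objective 1 with probability at least $1-\alpha$ for every admissible $q$. Algorithms may be randomized. The system is *safely explorable* if every $\epsilon>0$ is achievable for every $W$.

Objective 1 places $\mathcal R_T(\hat S)$ between the $\epsilon$-safe and the safe reachable returnable sets, as in [1], for all horizons at once. Our impossibility results already hold for one sufficiently long finite horizon. They also hold if $q(y(t))$ is observed exactly at all times.

*Solution approach:* Section IV reduces safe explorability to a property of loops. Sections V and VI derive the consequences of this property and of its failure. Section VII turns them into tests.

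## III. Background on confidence bounds

**Lemma 1.** Let $D$ be compact and $\eta,\alpha>0$. There are bounds $l_n,u_n$, computed from $n$ measurements in $D$, and a number $n^\star(\eta)<\infty$ with two properties:

- With probability at least $1-\alpha$, we have $l_n\le q\le u_n$ on $D$ for all $n$.
- Any rule that samples only where $u_n-l_n\ge\eta$ takes at most $n^\star(\eta)$ samples.

*Proof.* Partition $D$ into $J$ cells on which $q$ varies by at most $\eta/4$. Use infinite bounds on a cell until it has $\lceil1+50\varsigma^2\eta^{-2}\log(2J/\alpha)\rceil$ samples. From then on, use the mean of those samples $\pm(\eta/4+\eta/5)$. The sub-Gaussian Azuma inequality and a union bound give the first property. The second holds because a filled cell has width less than $\eta$. ∎

For (M), under the growth condition on the information gain in [1, Assumption 2], one may instead use the GP bounds and the number $n^\star$ of [1, Corollary 1 and Theorem 1].

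## IV. Safe exploration - a necessary and sufficient condition

### A. The retreat radius

**Definition 1.** A *split* $(K,U)$ is a partition of a trace contained in $W$ into two non-empty sets, with $y_s\in K$. A *$\delta$-probe* of the split is a loop whose trace lies in $N_\delta(K)$ and meets $N_\delta(U)$. The *retreat radius* is
$$\rho(W)=\inf\{\delta>0:\text{ every split has a }\delta\text{-probe}\}.$$

A probe approaches the unknown part $U$ and returns, while staying close to the known part $K$. The radius does not depend on $\mathcal Q$ or on the noise.

*Sampling strategy:* Given $\delta>0$, let $D=\overline{N_\delta(W)}$ and define the pessimistic set
$$S_n^p=\{y_s\}\cup\{y\in D:\ l_n(z)\ge\omega(|y-z|)\text{ for some }z\in D\}.$$

**Algorithm 1** (horizon $H$, threshold $\eta$). For $n=0,1,\dots$:

1. Find $y\in\mathcal R_H(S_n^p)$ with $u_n(y)-l_n(y)\ge\eta$.
2. If there is none, stop and return $S_n^p$.
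3. Otherwise run the corresponding loop and measure at $y$.

This is [1, Algorithm 1] with terminal set $\{x_s\}$ and a pessimistic set enlarged as in [1, Sec. V].

### B. The smallest achievable tolerance

**Theorem 1.** Let Assumption 1 hold.

(a) Suppose $\delta>\rho(W)$, $\eta>0$ and $\eta+\omega(\delta)+\omega(2\delta)\le\epsilon$. There is a finite $H$, independent of $q$, such that Algorithm 1 takes at most $n^\star(\eta)$ samples and, with probability at least $1-\alpha$, is safe and meets Objective 1.

(b) If $\rho(W)>0$, no sufficiently small $\epsilon$ is achievable. For (L), no $\epsilon<L\rho(W)$ is achievable.

Hence the system is safely explorable if and only if $\rho(W)=0$ for all $W$. For (L), the infimum of the achievable tolerances lies in $[L\rho(W),3L\rho(W)]$.

*Proof.* (a) Fix $\delta'\in(\rho(W),\delta)$. Since $W$ is bounded, the splits are totally bounded in Hausdorff distance. Choose finitely many splits such that every split is, in both components, at distance less than $\delta-\delta'$ from one of them. Choose a $\delta'$-probe for each, and let $H$ bound their durations. Every split then has a $\delta$-probe of duration at most $H$.

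On the event in Lemma 1, $S_n^p\subseteq\{q\ge0\}$, which gives safety. The same lemma gives termination. At termination, $u_n-l_n<\eta$ on $E=\mathcal R_H(S_n^p)$.

Let $\Gamma\subseteq\{q\ge\epsilon\}\cap W$ be a trace, and put $K=\Gamma\cap N_\delta(E)$. Then $y_s\in K$. If $y\in K$ and $e\in E$ satisfy $|y-e|<\delta$, then
$$l_n(e)>q(e)-\eta\ge\epsilon-\omega(\delta)-\eta\ge\omega(2\delta).$$
Therefore $N_\delta(K)\subseteq S_n^p$.

Suppose $K\ne\Gamma$. A $\delta$-probe of $(K,\Gamma\setminus K)$ of duration at most $H$ has its trace in $E$. So some point of $\Gamma\setminus K$ lies in $N_\delta(E)$, a contradiction. Thus $\Gamma=K\subseteq S_n^p$.

(b) Take $\delta<\rho(W)$ and a split $(K,U)$ without a $\delta$-probe. For bounded $E$, let $\chi_E$ be a smooth function with values in $[0,1]$ that equals one on $N_{\delta/2}(E)$ and is supported in $N_\delta(E)$. For small $\epsilon$, the functions
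$$q_0=\epsilon\,(2\chi_K-\chi_{N_\delta(W)}),\qquad q_1=q_0+2\epsilon\chi_U \tag{2}$$
belong to $\mathcal Q$. For (L) and $\epsilon<L\rho(W)$, instead choose $\delta\in(\epsilon/L,\rho(W))$ and use $q_0=\epsilon-L\operatorname{dist}(\cdot,K)$ and $q_1=\epsilon-L\operatorname{dist}(\cdot,K\cup U)$.

In both cases:

- a motion that is safe for $q_0$ stays in $N_\delta(K)$;
- $q_0=q_1$ on $\{q_0\ge0\}\setminus N_\delta(U)$;
- $q_1\ge\epsilon$ on $K\cup U$.

The loop that defines the split is not a $\delta$-probe, so it visits some $y^\dagger\notin N_\delta(K)$. There $q_0(y^\dagger)<0$. A correct answer therefore excludes $y^\dagger$ under $q_0$ and includes it under $q_1$.

Run an algorithm on both functions with the same randomness. An execution that is safe for $q_0$ and stops at $x_s$ is a loop with trace in $N_\delta(K)$. It must avoid $N_\delta(U)$, so it coincides with the execution for $q_1$. The two success probabilities thus sum to at most one. ∎

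Thus, if any method explores safely for all tolerances, the framework of [1] does too, without its Assumptions 4 and 5. The proof also shows that a finite library of loops suffices for each tolerance.

## V. Safe exploration requires hovering

A trajectory is *regular* if its linearization is controllable on every subinterval of positive length.

**Assumption 2 (Local controllability).** Either every trajectory is regular, or $f$ is real analytic and the linearization along at least one loop is controllable.

The first alternative covers controllable linear systems and statically feedback linearizable systems. The second covers the vehicle models of [1]. Assumption 2 enters only through the following lemma, which is proved in Appendix A.

**Lemma 2.** Let Assumption 2 hold.

(i) Every loop on $[0,T_0]$ is a uniform limit, on $[0,T_0]$, of regular loops of duration at least $T_0$.

(ii) Take a regular loop on $[0,T]$ and $\sigma>0$. There is a family of loops on $[0,T]$ with outputs $y_\theta$, indexed by an open Euclidean ball $\Theta\ni0$, such that $y_0$ is the given output, $y_\theta(t)$ is Lipschitz in $(\theta,t)$, and
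$$\operatorname{vol}\{\theta\in\Theta:|y_\theta(t)-y_\theta(s)-z|\le r\}\le Cr^d \tag{3}$$
for all $z\in\mathbb R^d$, $r>0$ and $|t-s|_T\ge\sigma$.

### A. Doubling a maneuver

Let $B\subseteq\mathbb R^d$ be open, and let $V_1,V_2$ be disjoint open subsets of $B$. A path has a *$k$-zigzag* if there are times $\tau_1<\dots<\tau_k$ at which it lies alternately in $V_1$ and $V_2$, starting in either set, and it stays in $B$ during $[\tau_1,\tau_k]$. Zigzags persist under small uniform perturbations. Let $k^\star$ be the supremum of $k$ over the outputs of all loops.

**Lemma 3 (Trap).** Let Assumption 2 hold, $d\ge3$ and $2\le k^\star<\infty$. There are a family as in Lemma 2(ii), a member $y=y_{\theta_0}$, times $\sigma<b<b'<T-\sigma$ and $\delta>0$ such that
$$K=y([0,b]\cup[b',T]),\qquad M=y([b,b'])$$
have the following properties.

(i) The point $y((b+b')/2)$ is at distance at least $2\delta$ from $K$.

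(ii) Suppose the output of an initial piece of a loop stays in $N_\delta(K)$ and enters $N_\delta(M)$. From that time on, it stays in $B\setminus\{y_s\}$.

*Proof.* Put $k=k^\star$. Run a loop with a $k$-zigzag twice, resting at $x_s$ before, between and after. By Lemma 2(i), some regular loop has two $k$-zigzags, at times
$$0<\tau_1<\dots<\tau_k=b<b'=\tau_k'<\dots<\tau_1'<T.$$
Choose $\sigma$ so that all gaps in this list exceed $4\sigma$, and so that the output stays in the same set $V_i$ within time $2\sigma$ of each $\tau_j$ and $\tau_j'$.

*Removing self-intersections.* Take the family in Lemma 2(ii). Cover the pairs with $|t-s|_T\ge\sigma$ by an $r$-net of $O(r^{-2})$ such pairs. By (3) and the Lipschitz bound, the parameters for which $y_\theta(t)=y_\theta(s)$ for some pair with $|t-s|_T\ge\sigma$ have volume $O(r^{d-2})$. Since $d\ge3$, they form a null set.

Choose $\theta_0$ outside this set and so close to $0$ that the properties above persist. Extend $y=y_{\theta_0}$ periodically. By compactness, for small $\delta$,
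$$|y(t)-y(s)|<2\delta\ \Longrightarrow\ |t-s|_T<\sigma. \tag{4}$$
This gives (i). Shrink $\delta$ so that the $\delta$-neighbourhood of $y([\tau_j-2\sigma,\tau_j+2\sigma])$ lies in the corresponding $V_i$, and that of $y([\tau_1,\tau_k])$ lies in $B$. Do the same for the primed times.

*A coordinate along the corridor.* Let $J=[b'-T,b]$, so that $K=y(J)$. For $z\in N_\delta(K)$, put $J(z)=\{s\in J:|z-y(s)|<\delta\}$. By (4) and $b'-b>4\sigma$, any two elements of $J(z)$ differ by less than $\sigma$.

A partition of unity subordinate to the balls $N_\delta(y(s))$, $s\in J$, gives a continuous map $\ell:N_\delta(K)\to J$ with $\ell(z)$ in the convex hull of $J(z)$. Consequently:

- $|\ell(y_s)|<\sigma$;
- if $|\ell(z)-\tau_j|\le\sigma$, then $z$ lies in the same $V_i$ as $y(\tau_j)$;
- if $\ell(z)\in[\tau_1,\tau_k]$, then $z\in B\setminus\{y_s\}$.

*Doubling.* Let $z(t)$ be an output as in (ii), with $z(t_1)\in N_\delta(M)$. By (4), $\ell(z(t_1))$ is within $\sigma$ of an end of $J$. By symmetry, suppose this end is $\tau_k$.

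If $z$ later leaves $B\setminus\{y_s\}$, then $\ell\circ z$ falls below $\tau_1$. Let $t_-$ be the last time before $t_1$, and $t_+$ the first time after $t_1$, at which $\ell\circ z=\tau_1$. On $[t_-,t_+]$ the output stays in $B$.

By the intermediate value theorem, $\ell\circ z$ takes the values $\tau_1,\dots,\tau_{k-1}$ in this order on $[t_-,t_1)$. It is within $\sigma$ of $\tau_k$ at $t_1$, and it takes the values $\tau_{k-1},\dots,\tau_1$ on $(t_1,t_+]$. So some loop has a $(2k-1)$-zigzag. Since $2k-1>k^\star$, this is a contradiction. ∎

### B. The hovering principle

For bounded $\mathcal X$ and $\mathcal A$, an output $y^*$ *can be held* if the inclusion $\dot x\in\operatorname{conv}f(x,\overline{\mathcal A})$ has a solution on $[0,\infty)$ in $\overline{\mathcal X}$ with $h(x(t))\equiv y^*$. The remaining states may keep moving. For control-affine systems, the convex hull changes nothing.

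**Theorem 2 (Hovering principle).** Let Assumptions 1 and 2 hold and $d\ge3$. Suppose the system is safely explorable.

(a) For all $B,V_1,V_2$, either $k^\star\le1$ or $k^\star=\infty$.

(b) If $\mathcal X$ and $\mathcal A$ are bounded, every $y^*\in\mathcal R$ can be held.

*Proof.* (a) Otherwise apply Lemma 3. By (i), $(K,M\setminus K)$ is a split for any $W$ that contains the trace. By (ii), it has no $\delta$-probe, because a probe returns to $y_s$. Hence $\rho(W)\ge\delta$, contrary to Theorem 1.

(b) Suppose $y^*\in\mathcal R$ cannot be held. Then there are a ball $B$ around $y^*$ and $\tau<\infty$ such that
$$\text{no trajectory keeps its output in }B\text{ for time }\tau. \tag{5}$$
Otherwise there would be trajectories on $[0,n]$ with outputs in $N_{1/n}(y^*)$. A subsequence would converge locally uniformly by the Arzelà–Ascoli theorem. Solutions of a differential inclusion with a continuous, compact, convex right-hand side are closed under such limits [12, Sec. 1.4], so $y^*$ could be held.

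By (5), $y_s\notin B$. A loop through $y^*$ therefore takes two distinct output values during one visit to $B$. Let $V_1,V_2\subseteq B$ be balls around them with disjoint closures, and let $v$ bound the output speed. Then
$$2\le k^\star\le1+v\tau/\operatorname{dist}(V_1,V_2),$$
contrary to (a). ∎

Thus, a single reachable returnable output that cannot be held rules out safe guaranteed exploration. The restriction on the dimension is essential, as we prove in Appendix B.

**Proposition 1.** For $d=2$, there is a safely explorable system with bounded $\mathcal X,\mathcal A$ that satisfies Assumption 2 and has an output in $\mathcal R$ that cannot be held.

## VI. Exploration with violations

We next ask whether a few accidents would remove the obstruction. At the time $\inf\{t:q(y(t))<0\}$, the algorithm is now informed, one violation is counted, and the state is reset to $x_s$. The motion between resets is called a *run*.

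We require each run to be an initial piece of a loop. That is, the robot does not enter states from which the known constraints already prevent its return.

Fix $\alpha<1/2$. Let $\mathcal V(\epsilon)$ be the infimum of the worst-case expected number of violations, over all algorithms that meet Objective 1 with probability at least $1-\alpha$ for every admissible $q$.

**Theorem 3.** Let Assumptions 1 and 2 hold, let $\mathcal X,\mathcal A$ be bounded, and let $W\supseteq h(\mathcal X)$. Suppose some output in $\mathcal R$ cannot be held. For all small $\epsilon$:

(a) If $d\ge3$, then $\mathcal V(\epsilon)\ge c\,\epsilon^{-(d-2)}$ for (L), and $\mathcal V(\epsilon)\ge c\,\epsilon^{-2(d-2)/(2\nu+1)}$ for (M).

(b) If $h(x)=x$ and $p\ge2$, then $c\,\epsilon^{-p}\le\mathcal V(\epsilon)\le C\epsilon^{-p}$ for (L).

*Proof of (a).* Take $B,\tau,V_1,V_2$ from the proof of Theorem 2(b) and apply Lemma 3. Define $q_0$ by (2). Independently of the algorithm, draw $\theta$ uniformly from a ball around $\theta_0$ on which $\|y_\theta-y\|_\infty<\delta/2$.

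We hide a tunnel along $M_\theta=y_\theta([b,b'])$. Let $\psi_\theta$ be the indicator of $N_{r/2}(M_\theta)$, convolved with a standard mollifier of radius $r/2$. It equals one on $M_\theta$, is supported within distance $r$ of $M_\theta$, and is $C/r$-Lipschitz. The neighbourhood has volume $O(r^{d-1})$, so Plancherel's theorem gives
$$\|\psi_\theta\|_{H^{\nu+d/2}}\le Cr^{-\nu-d/2}\,r^{(d-1)/2}=Cr^{-\nu-1/2}.$$
Hence $q_\theta=q_0+2\epsilon\psi_\theta$ lies in $\mathcal Q$ if $r=C\epsilon$ for (L), or $r=C\epsilon^{2/(2\nu+1)}$ for (M). For small $\epsilon$ we have $r<\delta/2$, so $\operatorname{supp}\psi_\theta\subseteq N_\delta(M)$.

We have $q_\theta\ge\epsilon$ along $y_\theta$, whereas $q_0(y_\theta((b+b')/2))<0$. No answer is correct for both functions. Couple the two executions. With probability at least $1-2\alpha$ both succeed. In that event, the execution for $q_0$ terminates and visits $\operatorname{supp}\psi_\theta$.

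Consider a terminating execution for $q_0$ with $N$ violations. Every run stays in $N_\delta(K)$. By Lemma 3(ii) and (5), a run that enters $N_\delta(M)$ ends in a violation within time $\tau$. The visited part of $N_\delta(M)$ is therefore covered by $CN/r$ balls of radius $r$, which do not depend on $\theta$.

Apply (3) with $s=0$ on an $r$-net of $[b,b']$. It shows that each ball meets $\operatorname{supp}\psi_\theta$ with probability at most $Cr^{d-1}$. Thus
$$1-2\alpha\le Cr^{d-2}\,\mathbb E N,$$
which proves (a). ∎

Part (b) is proved in Appendix C. Its upper bound comes from plain trial and error. Thus, for constraints on the full state, a robot with momentum cannot improve the worst-case order of its violations by being cautious.

## VII. Tests for safe explorability

**Lemma 4.** Suppose that for every loop output $y$, time $s$ and $\delta>0$, some loop has its trace in $N_\delta(y([0,s]))$ and meets $N_\delta(y(s))$. Then the system is safely explorable.

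*Proof.* Given a split of the trace of $y$, take $s=\inf\{t:y(t)\in U\}$. Then $y([0,s])\subseteq\overline K$ and $y(s)\in\overline U$, so the assumed loop is a $\delta$-probe. Apply Theorem 1. ∎

We also use the standard quasi-static argument; see [13] and [1, Lemma 3]. Consider a continuous path of steady states in $\mathcal X\times\mathcal A$ that starts at $x_s$ and has controllable linearizations. Nearby points on the path can be joined in both directions by trajectories that stay close to it. By connectedness, some loop visits its endpoint while staying arbitrarily close to the path.

### A. Bounded states and inputs

Let $\mathcal Y$ be the set of outputs of steady states in $\mathcal X\times\mathcal A$. Define $\mathcal Y_c$ in the same way using $\overline{\mathcal X}\times\overline{\mathcal A}$.

**Theorem 4.** Let Assumptions 1 and 2 hold, $d\ge3$, and let $\mathcal X,\mathcal A$ be bounded. Consider one of the following systems:

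(a) $\dot x=f_0(x)+G(x)a$ and $y=x$, where $G$ has full column rank;

(b) $y^{(r)}=g_0(x)+G(x)a$ and $x=(y,\dots,y^{(r-1)})$, where $G$ is invertible;

(c) $\dot x=Fx+Ga$ and $y=Cx$, where $\mathcal X$ is convex.

The system is safely explorable if $\mathcal R\subseteq\mathcal Y$, and only if $\mathcal R\subseteq\mathcal Y_c$. In case (c), it is safely explorable if and only if $\mathcal R\subseteq\mathcal Y_c$.

*Proof.* For necessity, by Theorem 2 it suffices to show that an output that can be held lies in $\mathcal Y_c$. In (a) and (b), a constant output forces a constant state. In (c), average the holding solution over $[0,t]$ and let $t\to\infty$ along a subsequence. Boundedness and convexity give a steady state in $\overline{\mathcal X}\times\overline{\mathcal A}$ with the same output.

For sufficiency, we verify the hypothesis of Lemma 4.

(a) The steady input $a^*(x)\in\mathcal A$ is continuous along a loop. For small $\lambda>0$, the input $a^*(x(t))-\lambda\,(a(t)-a^*(x(t)))$ is admissible and produces the velocity $-\lambda\dot x(t)$ at $x(t)$. So every initial piece can be retraced.

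(b) Apply the quasi-static argument to the steady states $(y(t),0,\dots,0)$, $t\in[0,s]$.

(c) Translate so that $(x_s,a_s)=0$. Scaling a steady state by $\lambda<1$ shows that $\mathcal Y_c\subseteq\overline{\mathcal Y}$. Approximate $y$ on $[0,s]$ by a polygon that starts at $0$ and has vertices in $\mathcal Y$. By convexity, it lifts to a polygon of admissible steady states, and the quasi-static argument applies. ∎

### B. Unconstrained inputs

We use three classical facts about families of analytic vector fields [14, Chs. 5 and 8].

- The tangent space of an orbit is the value of the generated Lie algebra (Nagano).
- If this algebra has full rank, the sets reachable from a point in forward and in backward time have non-empty interior (Krener).
- If it has full rank on a connected open set and the fields may be followed in both directions, any two points can be joined within that set (Chow–Rashevskii).

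**Theorem 5.** Let Assumptions 1 and 2 hold, $d\ge3$ and $\mathcal A=\mathbb R^m$.

(a) A controllable system $\dot x=Fx+Ga$, $y=Cx$ on $\mathcal X=\mathbb R^p$ is safely explorable if and only if it is right invertible, that is, $C(sI-F)^{-1}G$ has rank $d$ as a rational matrix.

(b) Let $\dot x=f_0(x)+\sum_i a_ig_i(x)$ be analytic, with $y=x$ and $\mathcal R=\mathcal X$. Let $\Sigma$ be the analytic set on which the Lie algebra of $g_1,\dots,g_m$ alone has rank less than $p$. The system is safely explorable if and only if $\Sigma$ is empty or $\dim\Sigma\le p-2$.

*Proof of (a).* Translate so that $(x_s,a_s)=0$, and write $\partial=d/dt$.

Suppose the rank is $d$. Then $C\operatorname{adj}(sI-F)GM(s)=\pi(s)I$ for a polynomial matrix $M$ and a polynomial $\pi\ne0$. For $\phi\in C_c^\infty(\mathbb R;\mathbb R^d)$, the pair
$$a=\det(\partial I-F)M(\partial)\phi,\qquad x=\operatorname{adj}(\partial I-F)GM(\partial)\phi$$
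is a loop, up to a time shift, with output $\pi(\partial)\phi$.

These outputs are dense in $C_0(\mathbb R;\mathbb R^d)$. Indeed, a finite measure $\mu$ that annihilates them solves $\pi(-\partial)\mu=0$. It is therefore an exponential polynomial that is integrable on $\mathbb R$, and hence zero. Approximating the path that follows $y$ on $[0,s]$ and then retraces it verifies the hypothesis of Lemma 4.

Now suppose the rank is less than $d$. Some polynomial row $\sum_{j=0}^\kappa P_js^j$ with $P_0,P_\kappa\ne0$ annihilates the transfer matrix. By the Laplace transform, every loop satisfies
$$\sum_{j=0}^\kappa P_jy^{(j)}=0 \tag{6}$$
in the sense of distributions. Since $\mathcal R=\mathbb R^d$, we have $\kappa\ge1$.

Take a ball $B$ on which $P_0y\ge c>0$. On a visit to $B$ of duration $\tau$, test (6) against a fixed non-negative bump, rescaled to the visit and normalized to unit integral. This gives $c\le C\sum_{j=1}^\kappa\tau^{-j}$, so $\tau$ is bounded.

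Integrate (6) $\kappa$ times over the visit. This shows that $P_\kappa y$ is a polynomial of degree less than $\kappa$ plus a $\Lambda$-Lipschitz function, with $\Lambda$ independent of the loop.

By controllability, $P_\kappa y$ is non-constant during some visit to $B$. Choose $c_1<c_2$ strictly between two of its values, and set
$$V_1=B\cap\{P_\kappa y<c_1\},\qquad V_2=B\cap\{P_\kappa y>c_2\}.$$
Then $k^\star\ge2$. Within a time window of length $(c_2-c_1)/\Lambda$, the polynomial must alternately rise and fall between zigzag times. Each window thus contains at most $\kappa$ of them, and $k^\star<\infty$. By Theorem 2(a), the system is not safely explorable. ∎

*Proof of (b).* Since $\mathcal R=\mathcal X$ is a single orbit, the Lie algebra of $f_0,g_1,\dots,g_m$ has full rank everywhere.

Suppose $\Sigma$ is empty or $\dim\Sigma\le p-2$. Let $O=N_\delta(x([0,s]))$, with $\delta$ so small that $O\subseteq\mathcal X$. The closed set $\Sigma$ is a locally finite union of submanifolds of codimension at least two. Hence $O\setminus\Sigma$ is connected and dense in $O$.

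By Krener's theorem, there is a non-empty open set $O_1$ that is reachable from $x_s$ within $O$, and a non-empty open set $O_2$ from which $x_s$ is reachable within $O$. By the Chow–Rashevskii theorem, a trajectory of $\dot x=\sum_i a_ig_i(x)$ in $O\setminus\Sigma$ leads from $O_1$ through $N_\delta(x(s))$ to $O_2$. Replacing its input by $\lambda a(\lambda t)$ with large $\lambda$ makes the effect of the drift arbitrarily small. So Lemma 4 applies.

Suppose $\dim\Sigma\ge p-1$. Then all $g_i$ are tangent to a local hypersurface $\{\varphi=0\}$ with $d\varphi\ne0$:

- If $\Sigma=\mathcal X$, apply the Frobenius theorem near a point of maximal rank.
- Otherwise, take a regular point of $\Sigma$ of dimension $p-1$. By Nagano's theorem, $\Sigma$ is a union of orbits of the $g_i$.

The full rank condition prevents $f_0$ from also being tangent everywhere on this hypersurface. After a change of sign, $d\varphi\cdot f_0>0$ on a ball $B$ around one of its points. Within $B$, every trajectory has $\frac{d}{dt}\varphi>0$ whenever $\varphi=0$, so it can cross in only one direction.

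The drift does cross, and this crossing extends to a loop. Hence $k^\star=2$ for $V_1=B\cap\{\varphi<0\}$ and $V_2=B\cap\{\varphi>0\}$. By Theorem 2(a), the system is not safely explorable. ∎

**Remark 1.** A statically feedback linearizable system with $m<p$ has an involutive input distribution, so $\Sigma=\mathcal X$. Local controllability with unconstrained inputs therefore does not imply safe explorability. This does not contradict [1, Theorem 2], which also assumes that the reachable returnable sets are regular closed with locally path-connected interiors.

## VIII. Examples

*Unicycle.* The model in [1] is
$$\dot x_p=v\cos\theta,\quad\dot y_p=v\sin\theta,\quad\dot v=a_1,\quad\ddot\theta=a_2.$$
Let the pose lie in a bounded open set, and let speeds and inputs lie in bounded open intervals around zero.

Reparametrize a loop by a clock $t(\tau)$ that runs slowly from $0$ to $s$ and back. The new speeds $vt'$ and $\dot\theta t'$ are small, and so are their derivatives. By Lemma 4, the unicycle is safely explorable for constraints on its position or pose, despite the input bounds.

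If the constraint may depend on all five states, then no state with $v\ne0$ can be held. Theorem 3(b) gives $\Theta(\epsilon^{-5})$ violations for (L).

*Robot arm.* Consider a fully actuated arm with at least three joints, bounded states and torques, and an unknown constraint on its configuration. By Theorem 4(b), it is not safely explorable if it can swing to, and return from, a configuration in which it cannot compensate gravity.

*Saturated linear system.* Let $(F,G)$ be controllable, $F$ Hurwitz, $\mathcal A=(-1,1)^m$, $x_s=0$ and $d\ge3$. Let $\mathcal X$ be a sufficiently large ball. In terms of the impulse responses $\kappa_i(t)=Ce^{Ft}Ge_i$, the support functions of $\mathcal R$ and $\mathcal Y_c$ in direction $\xi$ are
$$\sum_i\int_0^\infty|\xi^\top\kappa_i|\,dt\qquad\text{and}\qquad\sum_i\Big|\int_0^\infty\xi^\top\kappa_i\,dt\Big|.$$
By Theorem 4(c), the system is safely explorable exactly when each $\kappa_i$ stays on a single ray. For instance,
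$$\dot y_1=-y_1+a_1,\qquad\dot y_2=-y_2+\mu y_1+a_2,\qquad\dot y_3=-y_3+a_3$$
is safely explorable for $\mu=0$. For every $\mu\ne0$, it needs $\Theta(\epsilon^{-3})$ violations for (L).

## IX. Conclusion

We characterized the dynamics that admit safe guaranteed exploration and showed that one existing framework succeeds for all of them. For bounded, locally controllable systems with at least three constrained coordinates, the ability to hover is necessary, and its absence costs polynomially many violations.

Some questions remain open. We do not know the exact violation exponent for general outputs, and Theorem 4(a) and (b) leave a boundary case undecided. The necessity of our tests is proved only for $d\ge3$, apart from the full-state case in Theorem 3(b). Our lower bounds use compactly supported perturbations, so they do not cover the squared exponential kernel.

## References

[1] M. Prajapat, J. Köhler, M. Turchetta, A. Krause and M. N. Zeilinger, "Safe guaranteed exploration for non-linear systems," *IEEE Trans. Automatic Control*, 2025. arXiv:2402.06562.

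[2] Y. Sui, A. Gotovos, J. Burdick and A. Krause, "Safe exploration for optimization with Gaussian processes," *ICML*, 2015.

[3] M. Turchetta, F. Berkenkamp and A. Krause, "Safe exploration in finite Markov decision processes with Gaussian processes," *NeurIPS*, 2016.

[4] M. Prajapat, J. Köhler, M. N. Zeilinger and A. Krause, "Safe and near-optimal control with online dynamics learning," arXiv:2509.16650.

[5] Y. Yang, Z. Zheng and S. E. Li, "On the equilibrium between feasible zone and uncertain model in safe exploration," arXiv:2602.00636.

[6] V. J. Lumelsky and A. A. Stepanov, "Path-planning strategies for a point mobile automaton moving amidst unknown obstacles of arbitrary shape," *Algorithmica*, 1987.

[7] T. Fraichard and H. Asama, "Inevitable collision states: a step towards safer robots?" *Advanced Robotics*, 2004.

[8] L. Janson, T. Hu and M. Pavone, "Safe motion planning in unknown environments: optimality benchmarks and tractable policies," arXiv:1804.05804.

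[9] R. Soloperto, A. Mesbah and F. Allgöwer, "Safe exploration and escape local minima with model predictive control under partially unknown constraints," arXiv:2205.03614.

[10] J. Tordesillas, B. T. Lopez, M. Everett and J. P. How, "FASTER: fast and safe trajectory planner for navigation in unknown environments," *IEEE Trans. Robotics*, 2022.

[11] H. Wendland, *Scattered Data Approximation*, Cambridge University Press, 2004.

[12] J.-P. Aubin and A. Cellina, *Differential Inclusions*, Springer, 1984.

[13] J.-M. Coron and E. Trélat, "Global steady-state controllability of one-dimensional semilinear heat equations," *SIAM J. Control Optim.*, 2004.

[14] A. A. Agrachev and Y. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, 2004.

[15] E. D. Sontag, "Universal nonsingular controls," *Systems & Control Letters*, 1992.

## Appendix

### A. Proof of Lemma 2

(i) Only the analytic case needs proof. The statement is a version of the genericity of nonsingular controls [15].

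Append a loop with controllable linearization, and let $a$ be the combined input on $[0,T]$. The derivative of the endpoint map at $a$ is onto. By density, there are polynomial input variations $w_1,\dots,w_p$ with independent endpoint variations.

The Bernstein polynomials $a_n$ of $a$ take values in a fixed compact subset of $\mathcal A$ and converge to $a$ in $L^1$. Let $E_n(\lambda)$ be the endpoint for the input $a_n+\sum_j\lambda_jw_j$. By Gronwall's inequality, $E_n$ converges in $C^1$ near $0$ to the corresponding map for $a$. Hence there are $\lambda^n\to0$ with $E_n(\lambda^n)=x_s$ and $DE_n(\lambda^n)$ invertible.

For large $n$, the resulting loops are admissible and analytic in time, and they converge uniformly. Suppose the linearization of one of them were uncontrollable on a subinterval. A non-zero adjoint solution would annihilate $\partial f/\partial a$ there, and by analyticity on all of $[0,T]$. This contradicts the invertibility of $DE_n(\lambda^n)$.

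(ii) Fix a pair with $|t-s|_T\ge\sigma$. One of the two times, say $t$, lies in $(0,T)$. By controllability just before and just after $t$, any state variation at $t$ can be created and removed within a short interval that excludes $s$. Since $Dh$ is onto, $d$ such input variations make the variations of $y(t)-y(s)$ span $\mathbb R^d$.

The same variations work for nearby pairs. By compactness, finitely many variations $v_i$ work for all pairs, and each has zero endpoint variation. Choose $w_1,\dots,w_p$ with independent endpoint variations. The implicit function theorem gives a $C^1$ map $\lambda(\theta)$, with $\lambda(0)=0$ and $D\lambda(0)=0$, such that
$$a+\sum_i\theta_iv_i+\sum_j\lambda_j(\theta)w_j$$
generates an admissible loop for small $\theta$. Its output is Lipschitz in $(\theta,t)$.

The derivative of $\theta\mapsto y_\theta(t)-y_\theta(s)$ is jointly continuous in $(\theta,s,t)$. At $\theta=0$, its $d$-th singular value is at least $2c>0$, uniformly over the pairs. Shrink $\Theta$ so that the derivative stays within $c$ of its value at $0$.

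On each $d$-dimensional slice of $\Theta$ parallel to the row space of that value, the map multiplies distances by at least $c$. The preimage of a ball of radius $r$ thus meets each slice in a set of diameter at most $2r/c$. Fubini's theorem gives (3). ∎

### B. Proof of Proposition 1

The state consists of a position $y\in\mathbb R^2$, a height $z$ and a battery charge $e$:
$$(\dot y,\dot z)=a',\qquad\dot e=w_1(y,z)-w_2(y)-a'',\qquad|a'|<1,\quad0<a''<1.$$
Let $\mathcal X=\Omega\times(0,1)$, where $\Omega$ is the union of a *deck* $\{|y|<10,\ 0<z<1\}$ and a *ramp*.

The ramp is a thin open tube around a simple arc that starts at the initial position below the deck and meets the deck only at its other end. The projection of the arc lies in $\{|y|<5\}$ and traverses both $[-2,2]\times\{0\}$ and $\{0\}\times[-2,2]$. A *passage* is a path in the ramp that joins a small neighbourhood of its start to the deck. For a thin tube, the projection of every passage crosses $[-1,1]^2$ both horizontally and vertically. So the projections of any two passages intersect.

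The smooth function $w_1\in[0,1/2]$ equals $1/2$ at the initial position. Its support, the *garage*, is a small ball there. The smooth function $w_2\ge0$ is small, supported near a point $y^*$ with $|y^*|=8$, and positive at $y^*$. The initial charge is $1/2$.

The system is fully actuated, so all trajectories are regular. We have $y^*\in\mathcal R$, but holding $y^*$ would empty the battery.

Call $\int w_2\,dt$ the *cost* of a path in $\Omega$ travelled at admissible speed. A path from the initial position of cost less than $1/2$ can be travelled out and back as a loop. To do so, charge almost fully, keep $a''$ slightly above $w_1$, and restore the charge at the end.

We claim that each point $(y,z)(t)$ of a loop with trace $\Gamma$ is the endpoint of such a path whose projection lies in $\Gamma$. Between consecutive visits to the garage, the loop has cost less than one. So the point is joined to a garage point of the loop by a piece of cost less than $1/2$. It remains to reach that garage point at zero cost.

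- If the loop gets there without visiting the deck, follow the loop.
- Otherwise, it gets there through a passage. Follow the first passage of the loop up to the deck. On the deck, move above the intersecting projections of the two passages to the deck end of the second one, and follow it down.

This proves the claim. Given a split, apply the claim to a point with output in $U$. Follow the resulting path until its projection first meets $\overline U$, and return. This is a $\delta$-probe for every $\delta>0$, so the system is safely explorable by Theorem 1. ∎

### C. Proof of Theorem 3(b)

*Upper bound.* Let $Z$ be the set of past violation points, at which $q=0$. Repeatedly run any loop in $W\setminus N_{\epsilon/L}(Z)$ that contains a point with $u_n-l_n\ge\epsilon$, and measure there. The points of $Z$ are $\epsilon/L$-separated, so $|Z|\le C\epsilon^{-p}$. By Lemma 1, the procedure stops.

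Every trace in $\{q\ge\epsilon\}\cap W$ avoids $N_{\epsilon/L}(Z)$. On the event in Lemma 1, we therefore have $l_n>0$ on all such traces at termination. Returning $\{l_n\ge0\}$ meets Objective 1.

*A one-way region.* Some $x^*\in\mathcal R$ has $0\notin\operatorname{conv}f(x^*,\overline{\mathcal A})$. By separation, there are a linear function $\varphi$ and a ball $B\ni x^*$ in which $\frac d{dt}\varphi(x)\ge c_0>0$ along all trajectories.

By Lemma 2(i), a regular loop meets $B$. Delete the part between its first and last visits to one point of $B$. The new loop is regular. Since $\varphi$ increases in $B$, it has a short arc in $B$ whose points it visits only once, and on which its input is continuous.

There are an interior point $x(t^*)$ of this arc and $a_1\in\mathcal A$ such that $f(x(t^*),a_1)$ is not parallel to $\dot x(t^*)$. Otherwise the arc would be a smooth curve tangent to all fields $f(\cdot,a)$. It would then be locally invariant, contradicting regularity and $p\ge2$.

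*Coordinates.* Write $z=(z_1,z')$ with $z'=(z_2,\dots,z_p)$. Choose a linear map $P$ from the $z'$-space onto a complement of $\dot x(t^*)$, with $Pe_2=f(x(t^*),a_1)$. Under the input of the loop, consider the solution that is at $x(t^*)+Pz'$ at time $t^*$. Let $\Phi(z)$ be its state at time $t^*+z_1$.

The map $\Phi$ is a local $C^1$ diffeomorphism. On a sufficiently small cube $Q$ around $0$:

- lines parallel to $e_1$ can be followed forwards;
- the input $a_1$ produces a velocity within $1/10$ of $e_2$;
- each of these lines can be reached from $x_s$, and continued to $x_s$, without meeting $\Phi(Q)$ elsewhere.

The last property follows by perturbing the regular pieces of the loop before and after a fixed short interval around $t^*$. These pieces stay away from $x(t^*)$. We identify $Q$ with $\Phi(Q)\subseteq B$.

*Pipes.* Let $\Lambda\ge8$ be a large constant and $r$ small. For each $\zeta\in\Lambda r\mathbb Z^p\cap\frac12Q$, define the pipe
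$$\Pi_\zeta=\{|z_1-\zeta_1|\le\Lambda r/4,\ |z'-\zeta'|\le r\}.$$
Its *wall* is the subset where $|z'-\zeta'|=r$. Its *plug* is the subset where $z_1=\zeta_1$, and its *chamber* is the subset where $|z_1-\zeta_1|\le r$.

Each centre $\zeta$ lies on a loop, constructed as follows. Take the axis from $\zeta-\frac{\Lambda r}2e_1$ to $\zeta+\frac{\Lambda r}2e_1$. Attach an arc with input $a_1$ and duration $\Lambda r/2$ at each end, and continue along lines parallel to $e_1$.

The two arcs deviate by at most $\Lambda r/20$ from segments in direction $e_2$. They and the adjoining lines therefore run between the pipes. The loop keeps coordinate distance at least $r$ from all walls and all other plugs.

Choose $c_1>0$ so that coordinate distance at least $r$ implies Euclidean distance at least $c_1r$, and set $r=2\epsilon/(Lc_1)$. Let $O$ be the union of all walls and plugs, and put
$$q_0(x)=\min\{\epsilon,\ L\operatorname{dist}(x,O)-\epsilon\}.$$
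Define $q_\zeta$ in the same way, omitting plug $\zeta$. Then $q_\zeta=\epsilon$ on the loop through $\zeta$, whereas $q_0(\zeta)<0$.

The two functions differ only in chamber $\zeta$. Indeed, they agree at distance at least $c_1r$ from the plug. For a closer point outside the pipe, the shortest segment to the plug crosses the wall, so they agree there too. By coupling, with probability at least $1-2\alpha$ the execution for $q_0$ terminates and visits chamber $\zeta$.

*Each visit costs a violation.* The function $\varphi\circ\Phi$ is Lipschitz and increases at rate at least $c_0$ along $e_1$. For large $\Lambda$, its values on the chamber therefore lie strictly between those on the upstream and the downstream face of the pipe.

A run that reaches the chamber must then have entered through the upstream face, and it cannot return to that face. The wall and the plug are unsafe, so the run ends in a violation inside this pipe. Summing over the at least $c\,\epsilon^{-p}$ pipes gives $\mathcal V(\epsilon)\ge c\,(1-2\alpha)\,\epsilon^{-p}$. ∎
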